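# The Critical Bandwidth of Histogram Losses in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Value functions are increasingly trained by classification: the temporal-difference (TD) target is blurred into a Gaussian histogram, and a softmax is fitted to it by cross-entropy. We study whether this method, HL-Gauss, converges in the tabular setting. The answer depends on how the bandwidth $\sigma$ compares with the spread $D$ of the one-step targets. With discount $\gamma$, policy evaluation on a fine grid converges almost surely from every initialization once $\sigma>\gamma D/(2\sqrt{1-\gamma^2})$. For local stability, which we also establish for Q-learning, the critical bandwidth is $\Theta(\gamma D)$ with universal constants. Below this scale the iterates almost surely fail to converge on a one-state problem, however many bins are used. Failure already occurs with 51 bins and the recommended bandwidth.

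## Contributions

1. We prove that tabular TD learning with HL-Gauss converges globally under an explicit condition on the bandwidth.

   **Context:** Earlier convergence proofs for cross-entropy TD methods (Thakoor et al., 2022; Kastner et al., 2025) concern targets that are affine in the predicted probabilities. HL-Gauss targets are not. Our global theorem covers policy evaluation only.

2. We determine, up to universal constants, the bandwidth needed for local stability in evaluation and control, and we prove almost sure non-convergence below it.

   **Context:** Farebrother et al. (2024) recommend a bandwidth proportional to the bin width. No such rule guarantees convergence on all grids. Our results concern stochastic gradient steps on tabular logits, without a target network.

## 1 Introduction

Tabular TD learning and Q-learning with the squared loss converge in every finite discounted problem (Jaakkola et al., 1994; Tsitsiklis, 1994). Farebrother et al. (2024) obtained large empirical gains by replacing the squared loss with the histogram loss HL-Gauss of Imani & White (2018). Smoothing was important to these gains: in their online Atari experiments, unsmoothed two-hot labels did worse than the squared loss. Zhou et al. (2026) also find smoothing important for language-model critics, and offer improved conditioning as a plausible explanation. This leaves a basic question. *Does TD learning with HL-Gauss converge, and how much smoothing does it need?*

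The closest theory concerns distributional targets. Rowland et al. (2018) prove convergence of categorical TD learning with a mixture update and leave the cross-entropy update open. Kastner et al. (2025) prove convergence of a preconditioned cross-entropy update. Thakoor et al. (2022) prove convergence of cross-entropy TD learning for discounted state-visitation distributions. In each case the target is affine in the predicted probabilities. HL-Gauss instead collapses the prediction to its mean and builds a new histogram around the resulting scalar target. We know of no published convergence theorem or counterexample for this update.

We show that smoothing is both necessary and sufficient for stability, and we identify its scale. The bandwidth must be comparable to the discounted randomness of a single backup. Refining the grid reduces bias, but it cannot compensate for a bandwidth that is too small.

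## 2 Definitions

We first describe the learning problem and the algorithm. We then separate the accuracy of the algorithm's fixed point from the question of whether that point is reached.

### 2.1 Problem: Evaluation and Control

Let $\mathcal X$ be a finite set of state-action pairs and let $\gamma\in(0,1)$. A transition from $x\in\mathcal X$ produces a bounded reward $R$ and a next state $S'$, which may be terminal. We write $\mathbb E_x$ for the expectation over this transition. For $Q\in\mathbb R^{\mathcal X}$, the TD target is
$$Y(Q)=R+\gamma V_Q(S').$$
In *evaluation* of a policy $\pi$, $V_Q(s)=\sum_a\pi(a\mid s)Q(s,a)$. In *control*, $V_Q(s)=\max_aQ(s,a)$. At terminal states $V_Q=0$. The goal is to find the solution $Q^\star$ of $Q(x)=\mathbb E_xY(Q)$.

We say that $Q$ has **spread** at most $D$ if, for each $x$, the target $Y(Q)$ lies almost surely in an interval of length $D$. The interval may depend on $x$. Thus $D$ can be much smaller than the range of the values, and deterministic problems have spread zero.

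### 2.2 Solution: TD Learning with the Histogram Loss

Divide $[-B,B]$ into $m\ge2$ bins of width $\Delta$, with centers $z=(z_1,\dots,z_m)$. Fix a bandwidth $\sigma$. Throughout we assume $\sigma\ge3\Delta/4$, where equality is the default of Farebrother et al. (2024).

Let $U_y$ have law $N(y,\sigma^2)$ conditioned on $[-B,B]$, and let $Z_y$ be the center of the bin containing $U_y$. The label $h(y)\in\mathbb R^m$ is the probability vector of $Z_y$. Its mean is $\mu(y)=z^\top h(y)$.

The learner stores logits $\theta_t(x)\in\mathbb R^m$ and predicts
$$p_t(x)=\operatorname{softmax}(\theta_t(x)),\qquad Q_t(x)=z^\top p_t(x).$$
Given a transition $(X_t,R_t,S_t')$, it takes a gradient step on the cross-entropy with the label held fixed:
$$\theta_{t+1}(X_t)=\theta_t(X_t)+\alpha_t\big[h\big(R_t+\gamma V_{Q_t}(S'_t)\big)-p_t(X_t)\big].\tag{1}$$
The other logits are unchanged. The update preserves the sum of each logit vector, so we take all logit vectors in $\mathcal H=\{\theta:\mathbf 1^\top\theta=0\}$. The following assumption is in force throughout.

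**Assumption 1 (Sampling).** The transitions are i.i.d., and $X_t\sim\nu$ for an arbitrary distribution $\nu$ of full support. The step sizes are deterministic and positive, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.

### 2.3 The Choice of the Grid

A **fixed point** is a solution $Q^\circ$ of $Q(x)=\mathbb E_x\mu(Y(Q))$. Write $Y^\circ=Y(Q^\circ)$ and $p^\circ(x)=\mathbb E_xh(Y^\circ)$, and let $\theta^\circ(x)\in\mathcal H$ be the logits of $p^\circ(x)$. The expected update vanishes at $\theta^\circ$.

Binning and truncation both bias the label mean (Imani et al., 2024). Say that the grid **$K$-resolves** $Q$ if $\Delta\le\sigma/K$ and $|Y(Q)|\le B-K\sigma$ almost surely for every $x$. Put
$$K_\gamma=C_1\sqrt{\log\tfrac{e}{1-\gamma}}.$$
The universal constants $C_0$ and $C_1$ are fixed in Appendix A.

**Proposition 1.** *Suppose that $K\ge K_\gamma$ and the grid $(K+1)$-resolves $Q^\star$. Then it $K$-resolves a fixed point $Q^\circ$ satisfying*
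$$\|Q^\circ-Q^\star\|_\infty\le\rho:=\frac{C_0\,\sigma e^{-K^2/4}}{1-\gamma}.$$

*Proof.* The choice of $C_1$ gives $\rho\le\sigma$, so the grid $K$-resolves every $Q$ with $\|Q-Q^\star\|_\infty\le\rho$. For such $Q$, Lemma 8 gives
$$|\mathbb E_x\mu(Y(Q))-Q^\star(x)|\le\gamma\rho+C_0\sigma e^{-K^2/4}=\rho.$$
Apply Brouwer's theorem to this ball. ∎

The spreads of $Q^\circ$ and $Q^\star$ then differ by at most $2\rho$. At any bandwidth, a fine and wide enough grid therefore has an accurate fixed point. It remains to decide whether (1) finds it.

## 3 The Spread of the Targets as the Natural Scale for the Bandwidth

Fix a pair $x$, and let $q=\mathbb E_xh(Y(Q))$ be its expected label. Logits and log-probabilities differ by a constant, so
$$\langle\theta-\theta^\circ,q-p\rangle=\mathrm{KL}(q\|p^\circ)-\mathrm{KL}(p\|p^\circ)-\mathrm{KL}(q\|p).\tag{2}$$
This three-point identity is familiar from the analysis of matching losses (Kivinen & Warmuth, 2001). Its left side is the drift of half the squared distance to $\theta^\circ$.

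An error $e$ in the next-state values makes the first term on the right at most $\gamma^2e^2/(2\sigma^2)$. An error $e$ in the current value makes the second divergence at least about $e^2/(2\sigma^2+D^2/2)$. The denominators differ because each label has width $\sigma$, whereas the mixture $p^\circ$ is widened by the spread. When $\sigma$ is large relative to $D$, discounting absorbs the difference.

### 3.1 Positive Results

Write $\|e\|_\nu^2=\sum_x\nu(x)e(x)^2$.

**Theorem 2 (Global convergence).** *In policy evaluation, let $Q^\circ$ be a fixed point of spread at most $D$, and suppose*
$$\beta:=\gamma^2\Big(1+\frac{3\Delta^2}{2\sigma^2}\Big)\Big(1+\frac{D^2}{4\sigma^2}\Big)<1.$$
*Then $Q_t\to Q^\circ$ almost surely from every $\theta_0$. Moreover, for every $T$,*
$$\sum_{t<T}\alpha_t\,\mathbb E\|Q_t-Q^\circ\|_\nu^2\le\frac{\beta\sigma^2}{\gamma^2(1-\beta)}\Big(\max_x\frac{\|\theta_0(x)-\theta^\circ(x)\|^2}{\nu(x)}+2\sum_{t<T}\alpha_t^2\Big).$$

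The proof is in Appendix B. As $\Delta\to0$, the condition becomes $\sigma>\gamma D/(2\sqrt{1-\gamma^2})$.

For local stability we can remove the horizon from this condition and include control. Call $Q^\circ$ **stable** if every eigenvalue of the Jacobian of the expected update at $\theta^\circ$, acting on $\mathcal H^{\mathcal X}$, has negative real part.

**Theorem 3 (Stability at the critical scale).** *In evaluation or control, let $Q^\circ$ be a fixed point of spread at most $D$ that the grid $K_\gamma$-resolves. In control, assume that $Q^\circ$ has a unique greedy action in every state. If*
$$\sigma\ge40\,\gamma D,$$
*then $Q^\circ$ is stable for every $\nu$. Consequently, there is a constant $C'$, depending on the instance but not on $\theta_0$ or the step sizes, such that*
$$\mathbb P(Q_t\to Q^\circ)\ge1-C'\Big(\|\theta_0-\theta^\circ\|^2+\sum_t\alpha_t^2\Big).$$

The proof, in Appendix C, is a small-gain argument (Zames, 1966). Its main step shows that, with enough smoothing, the softmax amplifies a perturbation of its targets by essentially at most one at every frequency.

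### 3.2 Negative Results

The bandwidth in Theorem 3 cannot be reduced by more than a constant factor.

**Theorem 4 (Non-convergence).** *There is a universal constant $C$ with the following property. Suppose that $D\le2B$ and*
$$\sigma\le\gamma D/C.$$
*Then there is a problem with one nonterminal state and one action in which $Q^\star=0$ is the only fixed point, its targets lie in $[-D/2,D/2]$, and it is not stable. For every $\theta_0$ and all step sizes satisfying Assumption 1,*
$$\mathbb P(Q_t\text{ converges})=0.$$

The proof is in Appendix D. The grid may be arbitrarily fine and wide, so the theorem applies to the grids of Theorem 3. Together, the two theorems place the critical bandwidth for stability between $\gamma D/C$ and $40\gamma D$. By Theorem 2, the same scale governs global convergence in evaluation on fine grids whenever $\gamma$ is bounded away from one.

Taking $D=2B=m\Delta$ shows that every rule of the form $\sigma=k\Delta$, with $k\ge3/4$, fails once $m\ge Ck/\gamma$.

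The problem has four equally likely outcomes. The process either stays in its state with reward $\pm r$, or terminates with reward $\pm r'$, where $r'$ is slightly larger than $r$. Hence $p^\circ$ consists of two distant clusters, each made of two overlapping labels.

The intuition is as follows. A small increase in $Q$ moves the upper two labels together and the lower two apart. Bins of high probability adjust faster than bins of low probability, so the upper cluster temporarily gains mass from the lower one. That mass travels a distance of about $2r$, which amplifies the original error by a factor of order $\gamma r/\sigma$.

## 4 A Numerical Example

The failure occurs at ordinary parameter values. Take 51 bins centered at $-25,\dots,25$, the recommended bandwidth $\sigma=3/4$, and rewards $r=20$ and $r'=21$. By Lemma 6, the iterates almost surely fail to converge if, for some $\lambda>0$,
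$$g(\lambda)=\frac\gamma2\sum_jt_jz_jh_j'(r)>1,\qquad t_j=\frac{p^\circ_j}{\lambda+p_j^\circ}.$$
For $\lambda=1/16$, the normal density and distribution function give the following values. Truncation changes them by less than $10^{-6}$.

| $z_j$ | $4p_j^\circ$ | $t_j$ | $h'_j(20)$ | $t_jz_jh'_j(20)$ |
|---|---|---|---|---|
| 18 | 0.0227 | 0.0834 | −0.0699 | −0.105 |
| 19 | 0.2521 | 0.5021 | −0.3539 | −3.376 |
| 21 | 0.7248 | 0.7435 | 0.3539 | 5.526 |
| 22 | 0.2521 | 0.5021 | 0.0699 | 0.772 |

These four terms sum to more than $2.81$. Over the other bins, $\sum_j|h_j'(20)|<0.0042$, so those bins contribute at most $0.105$ in absolute value. Thus $g(1/16)>1.35\gamma$, and the algorithm almost surely fails to converge for every $\gamma\ge3/4$. TD learning with the squared loss converges on the same problem.

## 5 Conclusion

The bandwidth of a histogram loss determines whether bootstrapping is stable, and its critical scale is the discounted spread of the one-step targets. The grid has the separate role of controlling bias.

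Our results have three limits. Global convergence is proved only for evaluation, with an extra factor $(1-\gamma^2)^{-1/2}$ that may not be necessary. The guarantee for control is local. Finally, Theorem 4 is a worst-case statement and does not quantify the size of the persistent error.

# Supplementary Materials

## A Additional Notation

Let $\xi$ be a standard normal variable with density $\varphi$. Put $\bar U_y=\mathbb EU_y$ and $\tau^2=\sigma^2+3\Delta^2/2$. Unmarked norms are Euclidean.

The constant $C_0$ is that of Lemma 8, and $\eta=C_0e^{-K^2/4}$. We choose $C_1$ so that every $K\ge K_\gamma$ satisfies
$$\frac1{2K}+\eta\le\frac1{160},\qquad\eta+e^{-K^2/16}\le1-\gamma.\tag{3}$$

For a positive probability vector $p$, the softmax Jacobian $J=\operatorname{diag}(p)-pp^\top$ is symmetric, maps into $\mathcal H$, and is positive definite on $\mathcal H$. For $\lambda\ne0$ with $\operatorname{Re}\lambda\ge0$, define
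$$t_j=\frac{p_j}{\lambda+p_j},\qquad c=\frac{\sum_jt_jz_j}{\sum_jt_j},\qquad w_j=t_j(z_j-c).\tag{4}$$
The denominator of $c$ is nonzero because $\operatorname{Re}t_j>0$. We have $\sum_jw_j=0$, so summing $(\lambda+p_j)w_j=p_j(z_j-c)$ over $j$ gives $p^\top w=p^\top z-c$. It follows that
$$(\lambda I+J)w=Jz.\tag{5}$$

## B Proof of Theorem 2

Let $e=Q_t-Q^\circ$. Let $P$ be the substochastic transition matrix on $\mathcal X$ under $\pi$, and put $q(x)=\mathbb E_xh(Y(Q_t))$. Joint convexity of KL, Lemma 7(b), and Jensen's inequality give
$$\mathrm{KL}(q(x)\|p^\circ(x))\le\frac{\gamma^2\,\mathbb E_xV_e(S')^2}{2\sigma^2}\le\frac{\gamma^2(Pe^2)(x)}{2\sigma^2}.$$

By Lemma 7(d), $\mu(Y^\circ)$ lies in an interval of length $\tau D/\sigma$, and its mean is $Q^\circ(x)$. For $Z\sim p^\circ(x)$, Lemma 7(c) and Hoeffding's lemma therefore give
$$\mathbb Ee^{\lambda(Z-Q^\circ(x))}\le e^{\lambda^2v/2},\qquad v=\tau^2\Big(1+\frac{D^2}{4\sigma^2}\Big)=\frac{\beta\sigma^2}{\gamma^2}.$$
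Inequality (12) yields $\mathrm{KL}(p_t(x)\|p^\circ(x))\ge e(x)^2/(2v)$. Substituting both estimates in (2),
$$\langle\theta_t(x)-\theta^\circ(x),\,q(x)-p_t(x)\rangle\le\frac{\beta(Pe^2)(x)-e(x)^2}{2v}.\tag{6}$$

Define $d^\top=\sum_{k\ge0}\beta^k\nu^\top P^k$. Then $d^\top(I-\beta P)=\nu^\top$ and $\sum_xd(x)\le1/(1-\beta)$. Set
$$W_t=\frac12\sum_x\frac{d(x)}{\nu(x)}\|\theta_t(x)-\theta^\circ(x)\|^2.$$
Two probability vectors have squared distance at most 2. Conditioning on the past and using (6),
$$\mathbb E_tW_{t+1}\le W_t-\frac{\alpha_t}{2v}\|Q_t-Q^\circ\|_\nu^2+\frac{\alpha_t^2}{1-\beta}.$$
Taking expectations and summing proves the stated bound.

In particular, $a_t=\|Q_t-Q^\circ\|_\nu^2$ satisfies $\sum_t\alpha_ta_t<\infty$ almost surely, so $\liminf a_t=0$. The softmax is Lipschitz and $Q_t$ is bounded, so $|a_{t+1}-a_t|\le L\alpha_t$ for a constant $L$. Each passage of $a_t$ from above $2\epsilon$ to below $\epsilon$ adds at least $\epsilon^2/L$ to $\sum_t\alpha_ta_t$. There are thus finitely many such passages for every $\epsilon>0$, and $a_t\to0$. ∎

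## C Proof of Theorem 3

**Lemma 5 (Gain).** *Under the hypotheses of Theorem 3, fix $x$ and let $J$ be the softmax Jacobian at $p=p^\circ(x)$. Define $G(y,\lambda)=z^\top J(\lambda I+J)^{-1}h'(y)$. Then*
$$\gamma\sup_{\omega\in\mathbb R\setminus\{0\}}\mathbb E_x|G(Y^\circ,i\omega)|<1.$$

*Proof.* Write $Y=Y^\circ$ and $K=K_\gamma$. Rescale so that $\sigma=1$, and move the origin to the midpoint of the essential range of $Y$. Neither change affects $G$. Now $|Y|\le D/2$, and the bins cover $[-K,K]$. By conjugation we may assume $\omega>0$. Put
$$\varepsilon=(D+\Delta)/2+\eta.$$

**Step 1: reduction to a real sum.** Use (4) with $\lambda=i\omega$, and set
$$u_j=(1-t_j)(z_j-c),\qquad\Psi(y)=u^\top h'(y).$$
By (5) and $\mathbf 1^\top h'=0$, we have $G(y,i\omega)=w^\top h'(y)=\mu'(y)-\Psi(y)$. Lemma 8 gives
$$\mathbb E|G(Y,i\omega)|\le\eta+\big(\mathbb E|1-\Psi(Y)|^2\big)^{1/2}.\tag{7}$$

Write $p_j(1-t_j)=i\omega t_j=a_j+ib_j$, where
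$$a_j=\frac{p_j\omega^2}{\omega^2+p_j^2}=p_j|1-t_j|^2,\qquad b_j=\frac{\omega p_j^2}{\omega^2+p_j^2}.$$
Write also $c=c_1+ic_2$ and $\zeta_j=z_j-c_1$. The real and imaginary parts of $\sum_jp_ju_j=i\omega\sum_jw_j=0$ are
$$\sum_j(a_j\zeta_j+c_2b_j)=0,\qquad\sum_jb_j\zeta_j=c_2\sum_ja_j.\tag{8}$$

Lemma 7(a) and Cauchy–Schwarz give $|\Psi(y)|^2\le\sum_jh_j(y)|u_j|^2$. Hence
$$\mathbb E|\Psi(Y)|^2\le\sum_ja_j|z_j-c|^2.$$
The same lemma gives $\mathbb Eh_j'(Y)=p_j(z_j-\kappa_j)$, where
$$\kappa_j=\mathbb E[z_j-U_Y+\bar U_Y\mid Z_Y=z_j].$$
By Lemma 8, $|\kappa_j|\le\varepsilon$. Using both identities in (8),
$$\begin{aligned}
\operatorname{Re}\mathbb E\Psi(Y)&=\sum_j(a_j\zeta_j+c_2b_j)(\zeta_j-\kappa_j)\\
&=\sum_ja_j|z_j-c|^2-\sum_j(a_j\zeta_j+c_2b_j)\kappa_j\\
&\ge\sum_ja_j|z_j-c|^2-2\varepsilon\sum_ja_j|\zeta_j|.
\end{aligned}$$
The last line uses $|c_2|\sum_jb_j\le\sum_ja_j|\zeta_j|$, which follows from the first identity. Expanding the square now gives
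$$\mathbb E|1-\Psi(Y)|^2\le1+\Gamma,\qquad\Gamma=\sum_ja_j\big(4\varepsilon|\zeta_j|-\zeta_j^2\big).\tag{9}$$

Since $a_j\le p_j$, we always have $\Gamma\le4\varepsilon^2$. If $\gamma\le1/2$, then (3), (7), and $\gamma D\le1/40$ give
$$\gamma\,\mathbb E|G|\le\gamma(1+\eta+2\varepsilon)<0.6.$$
Assume from now on that $\gamma>1/2$. Then $D\le1/20$ and $\varepsilon\le1/32$.

**Step 2: $\Gamma\le e^{-K^2/16}$.** Only indices with $|\zeta_j|<4\varepsilon$ can contribute positively to $\Gamma$. If there are none, we are done. Otherwise, let $k$ maximize $a_j$ among them. Since $\Delta\le2\varepsilon$, there are at most $10\varepsilon/\Delta$ such indices. Their total contribution is at most
$$\frac{40\varepsilon^3a_k}{\Delta}\le\frac{a_k}{800\Delta}.\tag{10}$$

Each $p_j$ is a mixture of values $\Delta\varphi(z_j+s)/N$, with $|s|\le\varepsilon$ and truncation probability $N\in[1/1.01,1]$. The mixing law does not depend on $j$. Consequently,
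$$\begin{gathered}
\Delta\varphi(|z_j|+\varepsilon)\le p_j\le1.01\,\Delta\varphi\big((|z_j|-\varepsilon)_+\big),\\
|\log(p_j/p_l)|\le|z_j-z_l|\big(\max\{|z_j|,|z_l|\}+\varepsilon\big).
\end{gathered}\tag{11}$$
The derivative of $\log a_j$ with respect to $\log p_j$ lies in $[-1,1]$, so $|\log(a_j/a_l)|\le|\log(p_j/p_l)|$. Reflecting if necessary, suppose $L:=z_k\ge0$. There are three cases.

*Case $L\le1$.* At least $7/(16\Delta)$ centers lie in $[L-1,L-\frac12]$. For each of them, (11) gives $a_j\ge a_k/3$. Also $|\zeta_j|\ge3/8$, so $\zeta_j^2-4\varepsilon|\zeta_j|\ge3/32$. These indices contribute less than $-a_k/(100\Delta)$. By (10), $\Gamma\le0$.

*Case $1<L\le K/2$.* We find bins of comparable probability in the opposite tail. By (11), the largest nonpositive center has probability at least $p_k$, while every center in $[-L-1,-L-\frac12]$ has probability at most $p_k$. So there are adjacent centers $z_{l-1},z_l\in[-L-1,0]$ with $p_{l-1}\le p_k\le p_l$. Then
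$$\log(p_l/p_k)\le\Delta(L+2)\le1.$$
At least $1/(L\Delta)$ centers lie in $[z_l-1/L,z_l]\subset[-K,K]$. For each of them,
$$|\log(p_j/p_l)|\le(L+2+\varepsilon)/L\le3.04,$$
and hence $a_j\ge a_k/57$. Also $|\zeta_j|\ge L-1/8$, so $\zeta_j^2-4\varepsilon|\zeta_j|\ge21L^2/32$. These indices contribute less than $-a_k/(100\Delta)$, and again $\Gamma\le0$.

*Case $L>K/2$.* By (10), (11), and $a_k\le p_k$, we have $\Gamma\le\varphi(K/2-1)\le e^{-K^2/16}$.

Finally, (3), (7), and (9) give
$$\gamma\,\mathbb E|G|\le\gamma(1+\eta+e^{-K^2/16})\le\gamma(2-\gamma)<1.\qquad∎$$

*Proof of Theorem 3.* In control, the greedy policy is constant near $Q^\circ$. It therefore suffices to treat evaluation of a fixed policy. The expected update is smooth near $\theta^\circ$, with Jacobian
$$(M\delta)(x)=\nu(x)\big(\gamma\,\mathbb E_x[h'(Y^\circ)V_e(S')]-J_x\delta(x)\big),\qquad e(x)=z^\top J_x\delta(x).$$

Suppose $M\delta=\lambda_0\delta$, where $\operatorname{Re}\lambda_0\ge0$ and $\delta\ne0$ lies in the complexification of $\mathcal H^{\mathcal X}$. Then
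$$\delta(x)=\gamma\Big(\frac{\lambda_0}{\nu(x)}I+J_x\Big)^{-1}\mathbb E_x[h'(Y^\circ)V_e(S')],$$
with the inverse taken on sum-zero vectors. In particular $e\ne0$. Moreover, $e(x)=F_x(\lambda_0/\nu(x))$, where
$$F_x(\lambda)=\gamma z^\top J_x(\lambda I+J_x)^{-1}\mathbb E_x[h'(Y^\circ)V_e(S')].$$
The function $F_x$ is rational, has only negative real poles, and vanishes at infinity. By Lemma 5, the supremum of its modulus on the imaginary axis is less than $\|e\|_\infty$. The maximum modulus principle gives $|e(x)|<\|e\|_\infty$ for every $x$, a contradiction. Hence $Q^\circ$ is stable.

Lyapunov's equation now provides a positive definite quadratic form $W$ and constants $\rho,c,L>0$ such that $W_t=W(\theta_t-\theta^\circ)$ satisfies
$$\mathbb E_tW_{t+1}\le(1-c\alpha_t)W_t+L\alpha_t^2\quad\text{whenever }W_t\le\rho.$$
Let $T$ be the first time that $W_t>\rho$. Then
$$W_{t\wedge T}+c\sum_{k<t\wedge T}\alpha_kW_k+L\sum_{k\ge t}\alpha_k^2$$
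is a nonnegative supermartingale. The maximal inequality gives $\mathbb P(T<\infty)\le(W_0+L\sum_k\alpha_k^2)/\rho$. On $\{T=\infty\}$, almost surely $W_t$ converges and $\sum_t\alpha_tW_t<\infty$, so $W_t\to0$. ∎

## D Proof of the Negative Results

**Construction.** Fix $0<r<r'$. There are four equally likely outcomes: stay with reward $\pm r$, or terminate with reward $\pm r'$. Thus $Q^\star=0$.

Since $\mu$ is odd, the fixed-point equation is
$$Q=\tfrac14\big[\mu(r+\gamma Q)+\mu(-r+\gamma Q)\big].$$
By Lemma 7(d), the right side has Lipschitz constant at most $\tau/(2\sigma)\le\frac12\sqrt{11/3}<1$. So $Q^\circ=0$ is the only fixed point, and
$$p^\circ=\tfrac14\big[h(r)+h(-r)+h(r')+h(-r')\big].$$
The Jacobian of the expected update is
$$M=(bz^\top-I)J,\qquad b=\tfrac\gamma4\big[h'(r)+h'(-r)\big].$$
For real $\lambda>0$, symmetry gives $c=0$ in (4). Therefore
$$g(\lambda):=w^\top b=\frac\gamma2\sum_jt_jz_jh_j'(r).$$

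**Lemma 6.** *If $g(\lambda)>1$ for some $\lambda>0$, then $M$ has a positive eigenvalue and $\mathbb P(Q_t\text{ converges})=0$ for every $\theta_0$.*

Avoidance of unstable equilibria is classical (Pemantle, 1990; Brandière & Duflo, 1996). Our noise spans few directions, so we give a direct proof.

*Proof.* **Step 1: an unstable direction.** The function $g$ is continuous and tends to zero at infinity. Choose $\lambda_0>0$ with $g(\lambda_0)=1$. For the corresponding $w$, (5) gives $w^\top M=\lambda_0w^\top$. Put $d=h(r')-h(-r')\in\mathcal H$. Both $d_j$ and $w_j$ have the sign of $z_j$, so $w^\top d>0$. In particular, $\lambda_0$ is an eigenvalue of $M$ on $\mathcal H$.

Split $\mathcal H=\mathcal H_+\oplus\mathcal H_-$ into the invariant subspaces for eigenvalues with positive and nonpositive real part. The functional $w^\top$ vanishes on $\mathcal H_-$, so $d_+\ne0$.

Let $\chi>0$ be the smallest real part of an eigenvalue on $\mathcal H_+$. Choose an inner product, with norm $|\cdot|$, for which the two subspaces are orthogonal and
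$$\langle v,Mv\rangle\ge\tfrac34\chi|v|^2\ \text{ on }\mathcal H_+,\qquad\langle v,Mv\rangle\le\tfrac14\chi|v|^2\ \text{ on }\mathcal H_-.$$
Choose $\vartheta\in(0,1]$ so that $d$ lies in the interior of the cone $\mathcal C=\{v:|v_+|\ge\vartheta|v_-|\}$.

Let $v\in\mathcal C$ and $v'=(I+\alpha(M+E))v$, where $\alpha>0$ is sufficiently small and the operator $E$ has norm at most $\vartheta\chi/12$. Since $|v|\le2|v_+|/\vartheta$, we have $|Ev|\le\chi|v_+|/6$. Hence
$$|v'_+|\ge(1+\alpha\chi/2)|v_+|,\qquad\vartheta|v'_-|\le(1+\alpha\chi/3+\alpha\chi/6)|v_+|.$$
Such steps preserve $\mathcal C$ and expand the unstable component.

**Step 2: $\mathbb P(\theta_t\to\theta^\circ)=0$.** Let $o_t$ be the outcome at time $t$. Write the Jacobian at $\theta^\circ$ of the update direction for outcome $o$ as $M+N(o)$, so that $\mathbb EN(o_t)=0$. Since $\sum_t\alpha_t^2<\infty$, the tails
$$E_t=\sum_{k\ge t}\alpha_kN(o_k)$$
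exist and tend to zero almost surely. For a small $\rho>0$ and any $n_0$, define
$$A=\{\|\theta_t-\theta^\circ\|\le\rho\text{ and }\|E_t\|\le\rho\text{ for all }t\ge n_0\}.$$
It suffices to show that $\mathbb P(A)=0$.

Let $T_n$ exchange the two terminal outcomes at time $n$, leaving everything else unchanged. Suppose that $n\ge n_0$ is large, that $o_n$ is terminal, and that both $o$ and $T_no$ belong to $A$. The difference $\delta_t$ of the two runs satisfies $\delta_{n+1}=\pm\alpha_nd$ and
$$\delta_{t+1}=\big(I+\alpha_t(M+N(o_t)+O(\rho))\big)\delta_t,\qquad t>n.$$
Here the implied constants depend only on the instance. Since $E_t=E_{t+1}+\alpha_tN(o_t)$, the vector $\tilde\delta_t=(I+E_t)\delta_t$ satisfies
$$\tilde\delta_{n+1}=\pm\alpha_n(d+O(\rho)),\qquad\tilde\delta_{t+1}=\big(I+\alpha_t(M+O(\rho))\big)\tilde\delta_t.$$
For small $\rho$, Step 1 and $\sum_t\alpha_t=\infty$ imply $|\tilde\delta_t|\to\infty$. This is impossible, because both runs stay bounded. Thus, for all large $n$,
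$$\mathbb P(A\cap\{o_n\text{ is terminal}\})\le\mathbb P(A\setminus T_n^{-1}A).$$
Each $T_n$ preserves probability. Approximating $A$ by events that depend on finitely many outcomes shows that the right side tends to zero and the left side tends to $\mathbb P(A)/2$. Hence $\mathbb P(A)=0$.

**Step 3: convergence of values forces convergence of logits.** Let $q(Q)=\mathbb Eh(Y(Q))$, and let $Y_t$ be the sampled target. Almost surely,
$$\tilde\theta_t=\theta_t+\sum_{k\ge t}\alpha_k\big(h(Y_k)-q(Q_k)\big)$$
is well defined and $\tilde\theta_t-\theta_t\to0$. On such a path, suppose $Q_t\to Q_\infty$. Then
$$\tilde\theta_{t+1}=\tilde\theta_t-\alpha_t\big(\nabla f(\tilde\theta_t)+o(1)\big),\qquad f(\theta)=\log\sum_je^{\theta_j}-q(Q_\infty)^\top\theta.$$
The vector $q(Q_\infty)$ is positive. So $f$, which is strictly convex on $\mathcal H$, has a minimizer $\theta_\infty$, whose softmax is $q(Q_\infty)$.

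For each $\epsilon>0$, convexity gives $c_\epsilon>0$ such that
$$\langle\nabla f(\theta),\theta-\theta_\infty\rangle\ge c_\epsilon\|\theta-\theta_\infty\|\quad\text{whenever }\|\theta-\theta_\infty\|\ge\epsilon.$$
Every sufficiently late step outside the $\epsilon$-ball decreases $\|\tilde\theta_t-\theta_\infty\|^2$ by at least $c_\epsilon\epsilon\alpha_t$. Since the steps tend to zero and $\sum_t\alpha_t=\infty$, we get $\theta_t\to\theta_\infty$.

It follows that $Q_\infty=z^\top q(Q_\infty)$. Hence $Q_\infty=0$ and $\theta_\infty=\theta^\circ$. By Step 2, this event has probability zero. ∎

*Proof of Theorem 4.* Rescale so that $\sigma=1$. Then $\Delta\le4/3$ and $D\ge C/\gamma$. Let $r$ be a center in $[D/4,D/4+\Delta]$, and put $r'=r+1$. For large $C$, we have $r'\le D/2$ and $B-r'\ge D/4-3$. We show that $g(\Delta)>1$.

First ignore truncation and the negative cluster. For $k\in\mathbb Z$, let $I_k$ be the interval of length $\Delta$ centered at $k\Delta$, and define
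$$\tilde p_k=\frac14\int_{I_k}\big(\varphi(s)+\varphi(s-1)\big)ds,\qquad\tilde t_k=\frac{\tilde p_k}{\Delta+\tilde p_k},\qquad n_k=\int_{I_k}s\varphi(s)\,ds.$$
For $k>0$ we have $n_k=-n_{-k}>0$. Since every $\tilde p_k$ is at most $\Delta/5$,
$$\tilde t_k-\tilde t_{-k}\ge\frac{\tilde p_k-\tilde p_{-k}}{2\Delta}=\frac1{8\Delta}\int_{I_k}\big(\varphi(s-1)-\varphi(s+1)\big)ds\ge0.$$
At least $1/\Delta$ indices satisfy $k\Delta\in[1,3]$. Their intervals lie in $[1/3,11/3]$, where both $s\varphi(s)$ and $\varphi(s-1)-\varphi(s+1)$ are bounded below by a positive constant. Therefore
$$\sum_k\tilde t_kn_k=\sum_{k>0}(\tilde t_k-\tilde t_{-k})n_k\ge c_0$$
for a universal $c_0>0$.

Now identify $k$ with the center $z_j=r+k\Delta$, and set $h'_j=0$ outside the grid. As $D\to\infty$, the following hold uniformly in $\Delta\le4/3$ and $B\ge D/2$.

- The truncation probabilities tend to one and $\bar U_r-r\to0$. Lemma 7(a) then gives $\sum_k|h_j'(r)-n_k|\to0$.
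- On bins with $z_j\ge0$, the negative cluster has vanishing density. Hence $|p_j^\circ-\tilde p_k|/\Delta\to0$ and $|t_j-\tilde t_k|\to0$, uniformly over these bins.
- The sum of $|n_k|$ over indices with $r+k\Delta<0$ tends to zero.

All $t_j$ and $\tilde t_k$ lie in $[0,1]$, and $\sum_k|n_k|\le1$. So $\sum_jt_jh'_j(r)\ge c_0/2$ when $C$ is large. Lemma 7(a) and Cauchy–Schwarz also give
$$\Big|\sum_jt_j(z_j-r)h'_j(r)\Big|\le\big(\mathbb E(Z_r-r)^2\big)^{1/2}\le3.$$
Thus $g(\Delta)\ge\frac\gamma2(c_0D/8-3)>1$ for a sufficiently large universal $C$. Apply Lemma 6. ∎

## E Technical Results

We use the following standard transportation inequality (Bobkov & Götze, 1999). If $Z\sim p'$ satisfies $\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le e^{\lambda^2v/2}$ for all real $\lambda$, then every $p$ satisfies
$$(z^\top p-z^\top p')^2\le2v\,\mathrm{KL}(p\|p').\tag{12}$$
Indeed, the Gibbs variational inequality gives $\lambda z^\top(p-p')\le\mathrm{KL}(p\|p')+\lambda^2v/2$, and one optimizes over $\lambda$.

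**Lemma 7 (Gaussian labels).** *For all $y,y',\lambda\in\mathbb R$:*

- *(a) $\operatorname{Var}U_y\le\sigma^2$, and $h'_j(y)=\sigma^{-2}\,\mathbb E[(U_y-\bar U_y)\mathbb 1\{Z_y=z_j\}]$.*
- *(b) $\mathrm{KL}(h(y)\|h(y'))\le(y-y')^2/(2\sigma^2)$.*
- *(c) $\mathbb Ee^{\lambda(Z_y-\mu(y))}\le e^{\lambda^2\tau^2/2}$.*
- *(d) $|\mu(y)-\mu(y')|\le(\tau/\sigma)|y-y'|$.*

*Proof.* (a) Let $f$ be the density of $U_y$. Integration by parts gives
$$\operatorname{Var}U_y=\int_{-B}^B(s-\bar U_y)(s-y)f(s)\,ds=\sigma^2\Big(1-\big[(s-\bar U_y)f(s)\big]_{-B}^B\Big)\le\sigma^2.$$
The laws of $U_y$ form an exponential family with natural parameter $y/\sigma^2$. Differentiating the density gives the formula for $h'$.

(b) By (a), the log-partition function of this family has second derivative at most $\sigma^2$. Its Bregman divergence, which is the KL divergence, is therefore at most $(y-y')^2/(2\sigma^2)$. Binning cannot increase KL.

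(c) It suffices to bound by $\tau^2$ the variance under every tilted law $k_j\propto h_j(y)e^{\lambda z_j}$. The function
$$a\mapsto\log\int_{-\Delta/2}^{\Delta/2}e^{-(a+s)^2/(2\sigma^2)}ds$$
has second derivative $-\sigma^{-2}+\sigma^{-4}V$, where $V\le\Delta^2/4$ is the variance of a law on $[-\Delta/2,\Delta/2]$. With $k_0=k_{m+1}=0$, it follows that
$$k_{j-1}k_{j+1}\le e^{-c}k_j^2,\qquad c=\Delta^2(\sigma^2-\Delta^2/4)/\sigma^4.$$
Set $\psi_j=(k_{j-1}-k_{j+1})/(2k_j)$. For $1\le j<m$,
$$\psi_{j+1}-\psi_j\ge\frac{1-e^{-c}}2\Big(\frac{k_j}{k_{j+1}}+\frac{k_{j+1}}{k_j}\Big)\ge1-e^{-c}.$$
If the index $I\sim k$ has mean $\bar I$, this bound and summation by parts give
$$(1-e^{-c})\operatorname{Var}I\le\operatorname{Cov}(I,\psi_I)=1-\tfrac12\big[(m+1-\bar I)k_m+\bar Ik_1\big]\le1.$$
Hence $\operatorname{Var}z_I\le\Delta^2(1+1/c)\le\sigma^2+1.45\Delta^2$, where the last step uses $\sigma\ge3\Delta/4$.

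(d) Combine (b), (c), and (12). ∎

**Lemma 8 (Bias).** *There is a universal $C_0$ such that, if $K\ge1$, $\Delta\le\sigma/K$, and $|y|\le B-K\sigma$, then*
$$\max\Big\{\frac{|\bar U_y-y|}\sigma,\ \frac{|\mu(y)-y|}\sigma,\ |\mu'(y)-1|\Big\}\le C_0e^{-K^2/4}.$$

*Proof.* Take $\sigma=1$. Extend the bins to the whole line, and let $\tilde Z$ be the center of the bin containing $y+\xi$. The Fourier series of the rounding error gives
$$\mathbb E\tilde Z-y=\sum_{k\ge1}\frac{(-1)^k\Delta}{\pi k}\,e^{-2\pi^2k^2/\Delta^2}\sin\frac{2\pi k(y-z_1)}\Delta.$$
Both this expression and its derivative in $y$, which equals $\mathbb E[(\tilde Z-y)\xi]-1$, are $O(e^{-2\pi^2K^2})$.

Conditioning on $y+\xi\in[-B,B]$ discards a subset of $\{|\xi|\ge K\}$. Since $|\tilde Z-y|\le|\xi|+1$, it changes the expectations of $\xi$, $\tilde Z-y$, and $(\tilde Z-y)\xi$ by
$$O\big(\mathbb E[(1+\xi^2)\mathbb 1\{|\xi|\ge K\}]\big)=O(e^{-K^2/4}).$$
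The three bounds follow, using $\mu'(y)=\operatorname{Cov}(Z_y,U_y)$ from Lemma 7(a). ∎
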